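\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{Deriving the Optimal Fair Linear Predictor\\ from a Single Moment Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression is one of the few settings in which the effect of a demographic parity constraint can be written down exactly. For Gaussian features with group-dependent means and covariances, \citet{tch25} showed that the best approximately fair predictor moves the mean and the standard deviation of each group's score toward their averages. Their proof specializes two general theorems on fair regression, which rest on Wasserstein barycenters, geodesics and optimal transport maps. We prove the same result, including uniqueness and optimality among all square-integrable predictors, without any theorem of optimal transport. The proof applies one classical form of the Cauchy--Schwarz inequality three times, and the formula is read off from the equality cases. The same method identifies the distributions for which the formula remains valid, and gives a sharp bound on the distance from a nearly optimal fair predictor to the optimal one.
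\end{abstract}

\section{Introduction}

When a linear score is used to price a policy or grant a loan, an auditor may ask how its coefficients must change for the score to be fair. Under \emph{Demographic Parity} (DP), fairness means that the score has the same distribution in every sensitive group. \citet[Proposition~5]{tch25} answer the question in a Gaussian linear model, for exact DP and for a one-parameter relaxation of it. One should standardize the Bayes score within each group, and then give it a mean and a standard deviation lying between the group's own values and the population averages.

This answer involves two numbers per group, yet it is obtained by solving an optimization problem over probability measures. The apparent obstacle to a direct proof is that a competing predictor need be neither linear nor Gaussian, so that its risk and its unfairness are not functions of its moments. However, both are \emph{bounded below} by functions of its moments, and this is enough.

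\subsection{Main Contributions}
\begin{itemize}
\item We give a self-contained proof of the theorem of \citet{tch25}, stated here as Proposition~\ref{prop:main}. It treats any number of groups and every fairness level at once. Optimality is one chain of three inequalities, and uniqueness is the same chain read backward.
\item We record two by-products. The formula is valid at all fairness levels exactly when the standardized Bayes score is independent of the sensitive attribute (Corollary~\ref{cor:scope}). Uniqueness also holds in a quantitative form, with the best constant (Proposition~\ref{prop:stab}).
\end{itemize}
Proofs are collected in the appendices. Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole proof of the main result.

\subsection{Related Work}

\citet{cdhop20} and \citet{llr20} characterize the best exactly fair regressor through a Wasserstein barycenter. \citet{cs22} introduce the relaxed constraint studied here and solve the problem by a geometric lemma in metric spaces, which \citet{ggvl26} reuse for counterfactual fairness. \citet{xs23} describe the trade-off by Wasserstein geodesics. Closed forms for particular linear models appear in \citet{cs22} and \citet{fs23}.

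Two recent papers reach related interpolation formulas for two groups. \citet{gdfgl26} reduce a penalized problem to a transport problem. \citet{wzw26} pass to quantile functions, keep their weighted average fixed, and shrink their difference. Table~\ref{tab:compare} compares these routes with ours.

The ingredients of our proof are known. On the real line, Lemma~\ref{lem:moment} goes back to \citet{f57}; see \citet{dl82} and \citet{g90} for sharper matrix versions. Step~1 of our proof is a one-dimensional case of the Gelbrich-type bound on Wasserstein dispersion in \citet{abcm18}, and its equality case is the bias decomposition of \citet[Proposition~6]{tch25}. Our comparison across groups is a Euclidean counterpart of \citet[Lemma~4.3]{cs22}. The idea of relaxing exact parity to two moments appears in \citet{xs23}, who study affine maps and show that they recover the barycenter in the Gaussian case. Our contribution is to apply the moment bound to an arbitrary competitor, in both the objective and the constraint, so that nothing else is needed. We are not aware of an earlier proof of the theorem along these lines.

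\begin{table}[ht]
\centering\small
\begin{tabular}{|p{4.3cm}|p{6.2cm}|p{3.9cm}|}
\hline
\textbf{Route} & \textbf{Main tools} & \textbf{Problem is reduced to}\\
\hline
\citet{tch25}, via \citet{cs22} & Barycenters, geodesics and the triangle inequality for $\W_2$; optimal maps & $M$ probability measures\\
\hline
\citet{xs23} & Barycenters and geodesics for $\W_2$; optimal maps & Conditional laws\\
\hline
\citet{gdfgl26} & Optimal plans and maps & A coupling of two laws\\
\hline
\citet{wzw26} & Monotone rearrangement; optimal maps; projection in $L^2$ & Quantile functions\\
\hline
This paper & Cauchy--Schwarz & $M$ points of the plane\\
\hline
\end{tabular}
\caption{Routes to the optimal risk-fairness trade-off with $M$ groups. The transport arguments also cover score distributions that ours does not.}
\label{tab:compare}
\end{table}

\subsection{Outline of the Paper}
Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:existing} recalls what the existing proof depends on. Section~\ref{sec:framework} states the moment inequality and the main result. Section~\ref{sec:consequences} gives the two by-products.

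\section{Problem Formulation}
\label{sec:setup}

We observe features $\bm X\in\mathbb R^d$, a sensitive attribute $S\in[M]=\{1,\dots,M\}$ with $p_s=\mathbb P(S=s)>0$, and a square-integrable response $Y\in\mathbb R$. A \emph{predictor} is any measurable $f:\mathbb R^d\times[M]\to\mathbb R$ with $\E[f(\bm X,S)^2]<\infty$. We also write $f$ for the random variable $f(\bm X,S)$, and we identify predictors that agree almost surely.

Given $S=s$, the predictor $f$ has law $\nu_{f\mid s}$, mean $\mu_f^{(s)}$ and standard deviation $\sigma_f^{(s)}$. We put $\bar\mu_f=\sum_s p_s\mu_f^{(s)}$ and $\bar\sigma_f=\sum_s p_s\sigma_f^{(s)}$.

\subsection{Measuring Risk}
The risk of $f$ is $\R(f)=\E[(f-Y)^2]$, and the Bayes predictor is $f^*=\E[Y\mid \bm X,S]$. Since $Y-f^*$ is orthogonal to every predictor,
\begin{equation}\label{eq:excess}
\R(f)-\R(f^*)=\E[(f-f^*)^2].
\end{equation}

\begin{assumption}\label{ass:pos}
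$\sigma_{f^*}^{(s)}>0$ for every $s\in[M]$.
\end{assumption}

This is in force throughout. It follows from the non-atomicity assumed by \citet{tch25}, and their formula is undefined without it. It lets us define the \emph{standardized score}
\[
Z=\frac{f^*-\mu_{f^*}^{(S)}}{\sigma_{f^*}^{(S)}},
\qquad\text{for which}\qquad \E[Z\mid S]=0,\quad \E[Z^2\mid S]=1 .
\]

\subsection{Measuring Unfairness}
A predictor satisfies \emph{Strong DP} if $\nu_{f\mid s}$ does not depend on $s$. Departures from Strong DP are measured by
\[
\U(f)=\inf_{\nu}\sum_{s=1}^M p_s\,\W_2^2(\nu_{f\mid s},\nu),
\qquad
\W_2^2(\nu',\nu)=\inf_{A\sim\nu',\,B\sim\nu}\E[(A-B)^2].
\]
The first infimum is over laws on $\mathbb R$ with finite second moment, and the second is over couplings. We do not need to know that they are attained.

\begin{definition}[Relative improvement; \citealp{cs22}]
Let $\eps\in[0,1]$. A predictor $f$ satisfies the \emph{$\eps$-RI constraint} if $\U(f)\le\eps\,\U(f^*)$.
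\end{definition}

\subsection{Measuring Moment Disparity}
For a square-integrable random vector $A$, let $\sd(A)=(\E|A-\E A|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm. The \emph{profile} of a predictor $f$ is the random point of the plane
\[
\theta_f=\big(\mu_f^{(S)},\,\sigma_f^{(S)}\big).
\]
Its mean is $(\bar\mu_f,\bar\sigma_f)$. The quantity $\sd(\theta_f)^2=\Var(\mu_f^{(S)})+\Var(\sigma_f^{(S)})$ is the sum of what \citet{tch25} call the first- and second-moment disparities.

\section{Prerequisites of the Existing Proof}
\label{sec:existing}

The proof of \citet{tch25} inserts Gaussian distribution functions into two imported results. We recall them for comparison only.

\paragraph{Exact Fairness.}
Let $F_s$ be the distribution function of $\nu_{f^*\mid s}$. If these laws have densities, the best predictor under Strong DP is $f^*_{DP}=\big(\sum_{s'}p_{s'}F_{s'}^{-1}\big)\circ F_S\circ f^*$ \citep{cdhop20,llr20}. This uses the optimality of monotone transport and the quantile formula for barycenters \citep{ac11}.

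\paragraph{Approximate Fairness.}
Under the same hypothesis, the best $\eps$-RI predictor is $\sqrt\eps f^*+(1-\sqrt\eps)f^*_{DP}$ \citep[Proposition~4.1]{cs22}. The lower bound uses the triangle inequality for $\W_2$. Feasibility uses the fact that a barycenter is preserved when the measures move toward it along geodesics.

\paragraph{What Can Be Avoided.}
This route passes from predictors to laws, optimizes over laws, and returns to predictors by transport maps. We keep only two moments of each law. The optimization then takes place in the plane, and the return to predictors is an equality case of Cauchy--Schwarz. Exact fairness no longer needs separate treatment.

\section{A Moment Framework for Optimal Fair Regression}
\label{sec:framework}

\subsection{The Model}
The model of \citet{tch25} is
\begin{equation}\label{eq:model}
Y=\langle\bm X,\bm\beta^*\rangle+\gamma^*S+\beta_0^*+\zeta,
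\qquad \bm X\mid S=s\ \sim\ \mathcal N(\bm\mu^{(s)},\bm\Sigma^{(s)}),
\end{equation}
with $\zeta\sim\mathcal N(0,1)$ independent of $(\bm X,S)$. Here $f^*=Y-\zeta$, so that
\[
\mu_{f^*}^{(s)}=\langle\bm\mu^{(s)},\bm\beta^*\rangle+\gamma^*s+\beta_0^*,
\qquad
(\sigma_{f^*}^{(s)})^2=(\bm\beta^*)^\top\bm\Sigma^{(s)}\bm\beta^*,
\qquad
Z=\frac{\langle\bm X-\bm\mu^{(S)},\bm\beta^*\rangle}{\sigma_{f^*}^{(S)}} .
\]
The score $Z$ is standard normal in every group, and hence \emph{$Z$ is independent of $S$}. The main proof uses no other property of the model.

\subsection{The Moment Inequality}

\begin{lemma}[Classical]\label{lem:moment}
Any square-integrable random vectors $A,B$ in $\mathbb R^k$, defined on the same probability space, satisfy
\[
\E|A-B|^2\ \ge\ |\E A-\E B|^2+\big(\sd(A)-\sd(B)\big)^2 .
\]
Equality holds if and only if $\sd(B)\,(A-\E A)=\sd(A)\,(B-\E B)$ almost surely.
\end{lemma}

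For $k=1$, the right-hand side is the squared distance between the points $(\E A,\sd(A))$ and $(\E B,\sd(B))$ of the plane.

\subsection{Characterizing the Optimal Fair Predictor}
For $\eps\in[0,1]$ and $s\in[M]$, set
\[
\mu_\eps^{(s)}=(1-\sqrt\eps)\,\bar\mu_{f^*}+\sqrt\eps\,\mu_{f^*}^{(s)},
\qquad
\sigma_\eps^{(s)}=(1-\sqrt\eps)\,\bar\sigma_{f^*}+\sqrt\eps\,\sigma_{f^*}^{(s)} .
\]

\begin{proposition}[Optimal $\eps$-Fair Predictor; \citealp{tch25}]\label{prop:main}
In model~\eqref{eq:model}, for every $\eps\in[0,1]$, the risk has exactly one minimizer among all predictors satisfying the $\eps$-RI constraint. It is $f_\eps^*=\mu_\eps^{(S)}+\sigma_\eps^{(S)}Z$, that is,
\[
f^*_\eps(\bm x,s)=\sigma_\eps^{(s)}\,\frac{\langle\bm x-\bm\mu^{(s)},\bm\beta^*\rangle}{\sigma_{f^*}^{(s)}}+\mu_\eps^{(s)} .
\]
Moreover, $\U(f_\eps^*)=\eps\,\U(f^*)$ and $\R(f_\eps^*)-\R(f^*)=(1-\sqrt\eps)^2\,\U(f^*)$.
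\end{proposition}

At $\eps=1$ the formula gives $f^*$. At $\eps=0$ it gives $\bar\mu_{f^*}+\bar\sigma_{f^*}Z$, which satisfies Strong DP. As Strong DP implies $\U=0$, this is the unique best exactly fair predictor.

The predictor $f_\eps^*$ is a fortiori the unique optimum in any smaller class that contains it. This covers the predictors that are affine in $\bm x$ within each group, and those with non-atomic group laws.

\subsection{Interpreting the Argument}
Lemma~\ref{lem:moment} plays three roles.
\begin{enumerate}
\item \textbf{On a coupling,} it shows that a nearly fair predictor has a concentrated profile: $\sd(\theta_f)^2\le\U(f)$.
\item \textbf{Within each group,} it shows that moving the profile costs risk. Its equality case forces the optimum to be an affine function of $Z$ in each group, which explains the standardization.
\item \textbf{Across groups,} it shows that a concentrated profile must lie far from the Bayes profile. Its equality case forces a contraction toward the mean, which explains the convex combinations.
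\end{enumerate}

\section{Scope and Stability of the Solution}
\label{sec:consequences}

\subsection{Beyond the Gaussian Linear Model}
The expression $f_\eps^*=\mu_\eps^{(S)}+\sigma_\eps^{(S)}Z$ makes sense without model~\eqref{eq:model}, and the proof shows what it then achieves.

\begin{corollary}[Scope of the Formula]\label{cor:scope}
Let $(\bm X,S,Y)$ be any triplet as in Section~\ref{sec:setup}, and let $\eps\in[0,1]$.
\begin{enumerate}
\item[(i)] $f_\eps^*$ is the unique risk minimizer under the constraint $\sd(\theta_f)^2\le\eps\,\sd(\theta_{f^*})^2$.
\item[(ii)] If $Z$ is independent of $S$, then $f_\eps^*$ is also the unique risk minimizer under the $\eps$-RI constraint.
\item[(iii)] If $Z$ is not independent of $S$, then $f_0^*$ violates Strong DP.
\end{enumerate}
\end{corollary}

Part (ii) covers, for instance, Gaussian models with group-dependent slopes, such as that of \citet{fs23}.

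\subsection{Nearly Optimal Predictors}
A feasible predictor whose risk is close to the optimal risk must itself be close to $f_\eps^*$.

\begin{proposition}[Sharp Stability]\label{prop:stab}
In model~\eqref{eq:model}, let $\eps\in[0,1]$ and $\kappa=\min_s\sigma_{f^*}^{(s)}/\sigma_\eps^{(s)}$. Every predictor $f$ satisfying the $\eps$-RI constraint obeys
\[
\R(f)-\R(f_\eps^*)\ \ge\ \kappa\,\E[(f-f_\eps^*)^2],
\]
and some such predictor $f\ne f_\eps^*$ attains equality.
\end{proposition}

\section*{Conclusion}
The optimal fair predictor of the Gaussian linear model, its uniqueness and its exact cost all follow from one moment inequality. Gaussianity serves only to give the standardized score the same law in every group. When these laws differ, matching two moments no longer achieves parity, and the general theorem of \citet{cs22}, which we do not reprove, remains the appropriate tool.

\appendix

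\section{Proof of Lemma~\ref{lem:moment}}
\label{app:lemma}

Let $A_0=A-\E A$, $B_0=B-\E B$, $a=\sd(A)$ and $b=\sd(B)$. Expanding the squares, the left side minus the right side is $2(ab-\E\langle A_0,B_0\rangle)$. If $ab>0$, this equals $\E|bA_0-aB_0|^2/(ab)$, which gives both claims. If $ab=0$, it vanishes, and $bA_0=aB_0=0$ almost surely. \qed

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Write $\theta_*=\theta_{f^*}$ and $D=\sd(\theta_*)$.

\paragraph{Step 1: Bounding the Unfairness.}
We claim that every predictor $f$ satisfies
\begin{equation}\label{eq:unf}
\U(f)\ge\sd(\theta_f)^2,\qquad\text{with equality if } f=\mu_f^{(S)}+\sigma_f^{(S)}Z .
\end{equation}
Let $\nu$ be a law with finite second moment, and let $c\in\mathbb R^2$ be the pair formed by its mean and standard deviation. Lemma~\ref{lem:moment}, applied to every coupling of $\nu_{f\mid s}$ and $\nu$, gives
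\[
\sum_s p_s\W_2^2(\nu_{f\mid s},\nu)\ \ge\ \E|\theta_f-c|^2\ \ge\ \sd(\theta_f)^2 .
\]
Now suppose that $f=\mu_f^{(S)}+\sigma_f^{(S)}Z$. As $Z$ is independent of $S$, the variable $\mu_f^{(s)}+\sigma_f^{(s)}Z$ has law $\nu_{f\mid s}$. Couple it with $\bar\mu_f+\bar\sigma_fZ$, whose law we take as $\nu$. The cost is $(\mu_f^{(s)}-\bar\mu_f)^2+(\sigma_f^{(s)}-\bar\sigma_f)^2$, which averages to $\sd(\theta_f)^2$. This proves~\eqref{eq:unf}. In particular, $\U(f^*)=D^2$.

\paragraph{Step 2: Bounding the Risk.}
Let $f$ satisfy the $\eps$-RI constraint. By~\eqref{eq:unf}, $\sd(\theta_f)\le\sqrt\eps\,D\le D$. Therefore
\begin{equation}\label{eq:chain}
\E[(f-f^*)^2]
\ \overset{\text{(a)}}{\ge}\ \E|\theta_f-\theta_*|^2
\ \overset{\text{(b)}}{\ge}\ |\E\theta_f-\E\theta_*|^2+\big(D-\sd(\theta_f)\big)^2
\ \overset{\text{(c)}}{\ge}\ (1-\sqrt\eps)^2D^2 .
\end{equation}
Here (a) is Lemma~\ref{lem:moment} for $f$ and $f^*$ given $S=s$, averaged over $s$, and (b) is Lemma~\ref{lem:moment} for $\theta_f$ and $\theta_*$.

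\paragraph{Step 3: Attaining the Bound.}
Since $\sigma_\eps^{(s)}>0$, the predictor $f_\eps^*=\mu_\eps^{(S)}+\sigma_\eps^{(S)}Z$ has profile
\[
\theta_\eps=\big(\mu_\eps^{(S)},\sigma_\eps^{(S)}\big)=\E\theta_*+\sqrt\eps\,(\theta_*-\E\theta_*).
\]
By~\eqref{eq:unf}, $\U(f_\eps^*)=\eps D^2$, so $f_\eps^*$ is feasible. Since $\E[Z\mid S]=0$ and $\E[Z^2\mid S]=1$,
\[
\E[(f_\eps^*-f^*)^2]=\E|\theta_\eps-\theta_*|^2=(1-\sqrt\eps)^2D^2 .
\]
By~\eqref{eq:excess} and~\eqref{eq:chain}, $f_\eps^*$ is optimal and has the stated risk.

\paragraph{Step 4: Uniqueness.}
If $f$ is optimal, then (a), (b) and (c) are equalities.
\begin{itemize}
\item Equality in (c) gives $\E\theta_f=\E\theta_*$ and $\sd(\theta_f)=\sqrt\eps\,D$.
\item Equality in (b) then gives $D(\theta_f-\E\theta_*)=\sqrt\eps\,D(\theta_*-\E\theta_*)$, so $\theta_f=\theta_\eps$. (If $D=0$, both $\theta_f$ and $\theta_\eps$ are already the constant $\E\theta_*$.)
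\item Equality in (a) must hold in each group. It gives $\sigma_{f^*}^{(S)}(f-\mu_f^{(S)})=\sigma_f^{(S)}(f^*-\mu_{f^*}^{(S)})$, that is, $f=\mu_f^{(S)}+\sigma_f^{(S)}Z$.
\end{itemize}
The last two statements say that $f=f_\eps^*$ almost surely. \qed

\paragraph{Remark on the Definition of $\W_2$.}
\citet{tch25} define $\W_2$ as the $L^2$ distance between quantile functions. The two definitions agree \citep[Proposition~2.17]{s15}, but the proof does not rely on this. The lower bound in Step~1 holds for every coupling, including the quantile coupling. The coupling used for the upper bound is the quantile coupling, because both of its coordinates are nondecreasing affine functions of $Z$.

\section{Proofs of Corollary~\ref{cor:scope} and Proposition~\ref{prop:stab}}

We keep the notation of Appendix~\ref{app:main}.

\subsection{Proof of Corollary~\ref{cor:scope}}
Steps 2--4 use~\eqref{eq:unf} for two purposes: to obtain $\sd(\theta_f)\le\sqrt\eps\,D$, and to show that $f_\eps^*$ is feasible. In (i), the first is the constraint itself and the second follows from $\sd(\theta_\eps)=\sqrt\eps\,D$. The rest of these steps does not use the model, which proves (i). Step~1 uses only the independence of $Z$ and $S$, which proves (ii). Finally, $f_0^*=\bar\mu_{f^*}+\bar\sigma_{f^*}Z$ with $\bar\sigma_{f^*}>0$, so $f_0^*$ is independent of $S$ only if $Z$ is. This proves (iii). \qed

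\subsection{Proof of Proposition~\ref{prop:stab}}

\paragraph{Step 1: The Remainder within Groups.}
Let $\delta^{(s)}=\sigma_f^{(s)}-\mathrm{Cov}(f,Z\mid S=s)$, which is nonnegative by Cauchy--Schwarz. The expansion in Appendix~\ref{app:lemma}, applied in each group, gives
\begin{align}
\E[(f-f^*)^2]&=\E|\theta_f-\theta_*|^2+2\,\E\big[\sigma_{f^*}^{(S)}\delta^{(S)}\big],\label{eq:rem1}\\
\E[(f-f_\eps^*)^2]&=\E|\theta_f-\theta_\eps|^2+2\,\E\big[\sigma_\eps^{(S)}\delta^{(S)}\big].\label{eq:rem2}
\end{align}

\paragraph{Step 2: The Remainder across Groups.}
Let $w=\theta_*-\E\theta_*$. As $w$ is centered and $f$ is feasible,
\[
\E\langle\theta_f,w\rangle\le\sd(\theta_f)\,D\le\sqrt\eps\,D^2=\E\langle\theta_\eps,w\rangle .
\]
Squaring $\theta_f-\theta_*=(\theta_f-\theta_\eps)-(1-\sqrt\eps)w$ therefore produces a cross term with nonnegative mean. Hence
$\E|\theta_f-\theta_*|^2\ge\E|\theta_f-\theta_\eps|^2+(1-\sqrt\eps)^2D^2$. With~\eqref{eq:excess}, \eqref{eq:rem1} and Proposition~\ref{prop:main}, this yields
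\[
\R(f)-\R(f_\eps^*)\ \ge\ \E|\theta_f-\theta_\eps|^2+2\,\E\big[\sigma_{f^*}^{(S)}\delta^{(S)}\big].
\]
We have $\sigma_{f^*}^{(s)}\ge\kappa\,\sigma_\eps^{(s)}$ for all $s$, and averaging over $s$ gives $\kappa\le1$. By~\eqref{eq:rem2}, the right-hand side is thus at least $\kappa\,\E[(f-f_\eps^*)^2]$.

\paragraph{Step 3: Sharpness.}
Choose a group $r$ with $\sigma_{f^*}^{(r)}=\kappa\,\sigma_\eps^{(r)}$. Let $f=\mu_\eps^{(r)}-\sigma_\eps^{(r)}Z$ on $\{S=r\}$, and $f=f_\eps^*$ elsewhere. The normal law is symmetric, so $f$ has the same group laws as $f_\eps^*$. It is therefore feasible, and $\theta_f=\theta_\eps$. Also $\delta^{(r)}=2\sigma_\eps^{(r)}$, and $\delta^{(s)}=0$ for $s\ne r$. By~\eqref{eq:rem1} and~\eqref{eq:rem2},
\[
\R(f)-\R(f_\eps^*)=4p_r\,\sigma_{f^*}^{(r)}\sigma_\eps^{(r)}=\kappa\cdot4p_r\big(\sigma_\eps^{(r)}\big)^2=\kappa\,\E[(f-f_\eps^*)^2]>0 .
\]
Thus $f\neq f_\eps^*$ attains equality. \qed

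\end{document}
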